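# Larger Convergence Domains for Two-Step Modulus-Based Matrix Splitting Methods for a Class of Nonlinear Complementarity Problems, with a Sharp Threshold for Symmetrizable $H_+$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-step modulus-based matrix splitting methods for complementarity problems with an $H_+$-matrix $A=D-B$, $D=\operatorname{diag}(A)$, and a diagonal nonlinearity with slopes between $0$ and $\bar J$. Li, Wang and Yin proved convergence for $H$-compatible splittings when the parameter matrix satisfies $\Omega\ge D+\bar J$. Later comparison arguments allow $\Omega\ge\theta D+\bar J$ with $\theta>\rho:=\rho(D^{-1}|B|)$. By coupling consecutive half-steps, we weaken these conditions for general $H_+$-matrices. If $A$ is also diagonally symmetrizable, we prove that the two-step Gauss–Seidel method converges globally and linearly for $\theta>\rho/2$, and hence whenever $\Omega\ge\frac12D+\bar J$. We also enlarge the overrelaxation range for such matrices. The threshold $\rho/2$ is exact for every symmetrizable $M$-matrix with a bipartite graph. Without symmetrizability, no fixed $\theta<1$ suffices for all $H_+$-matrices.

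**AMS subject classifications:** 90C33, 65F10, 65H10

**Key words:** Nonlinear complementarity problem, two-step modulus-based method, $H_+$-matrix, energy estimate, sharp threshold.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $f(z)=(f_1(z_1),\dots,f_n(z_n))^T$. We consider the problem of finding $z\in\mathbb R^n$ with
$$z\ge0,\qquad Az+q+f(z)\ge0,\qquad z^T(Az+q+f(z))=0. \tag{1.1}$$
Discretized obstacle problems with a nonlinear source have this form. Throughout, $A$ is an $H_+$-matrix and
$$0\le f_i(b)-f_i(a)\le\bar j_i(b-a)\quad(0\le a\le b),\qquad \bar J:=\operatorname{diag}(\bar j_i). \tag{1.2}$$
We write $A=D-B$, where $D=\operatorname{diag}(d_i)$ is the diagonal part, and put $\rho=\rho(D^{-1}|B|)<1$.

For linear problems, modulus-based matrix splitting methods are due to Bai [1], and their two-step form to Zhang [2]. They were carried over to (1.1) by Xia and Li [3] and by Xie, Xu and Zeng [4]. All of them involve a positive diagonal parameter matrix $\Omega$. Li, Wang and Yin [5, Theorem 3.1] proved that the two-step method converges for $H$-compatible splittings if $\Omega\ge D+\bar J$. For the accelerated overrelaxation variant they obtained the range $0<\beta\le\omega<1/\rho$.

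Zheng and Liu [6], and Zheng and Vong [7] in the linear case, admitted $H$-splittings and smaller $\Omega$. See also [8, 9] and the survey [10]. For $H$-compatible splittings, the weakest condition known to us from this line of work amounts to
$$\min(D,\Omega-\bar J)-|B|\ \text{ is an $M$-matrix}. \tag{1.3}$$
For $\Omega=\theta D+\bar J$ this reads $\theta>\rho$. It comes from estimating each half-step separately, so it cannot distinguish a forward and a backward Gauss–Seidel sweep from two Jacobi sweeps.

We estimate consecutive half-steps together. Theorem 3.1 weakens (1.3) in the full setting of [5, Theorem 3.1]. Theorems 3.2 and 3.3 go further when $A$ is *symmetrizable*, meaning that $\Gamma A$ is symmetric for some positive diagonal $\Gamma$. For the two-step Gauss–Seidel method with $\Omega\ge\theta D+\bar J$ and $0<\theta\le1$, the conditions compare as follows.

| Result | Matrices | Condition |
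|---|---|---|
| [5] | $H_+$ | $\theta=1$ |
| (1.3) | $H_+$ | $\rho<\theta$ |
| Theorem 3.1 | $H_+$ | $\rho<2\theta(1+\theta)/(1+4\theta-\theta^2)$ |
| Theorem 3.3 | symmetrizable $H_+$ | $\rho<2\theta$ (best possible) |

Several of our tools are borrowed. Ahn [11] analyzed projected iterations through successive differences. Cryer [12] and Mangasarian [13] used the quadratic objective as an energy for symmetric problems. Combining monotonicity inequalities between different iterates is the multiplier technique of Zames and Falb [14], applied to algorithms in [15]. The decomposition of symmetric $H_+$-matrices into $2\times2$ pieces is studied in [16].

Section 2 recalls the method, and Section 3 proves the convergence theorems. Section 4 gives the examples that establish sharpness, and Section 5 concludes.

## 2. Two-step modulus-based matrix splitting methods

Inequalities, absolute values, minima and maxima are taken entrywise. We write $x_\pm=\max(\pm x,0)$, and $\mathbf 1$ is the vector of ones.

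A matrix with nonpositive off-diagonal entries is an $M$-matrix if it has a nonnegative inverse. Equivalently, it maps some positive vector to a positive vector [17]. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$.

**Algorithm 2.1** ([4, 5]). Let $A=M_1-N_1=M_2-N_2$, let $\Omega=\operatorname{diag}(\Omega_i)$ have positive diagonal, and let $\gamma>0$. Given $x^0$, set $z^k=(|x^k|+x^k)/\gamma$ and solve
$$(\Omega+M_s)x^{k+1}=N_sx^k+(\Omega-A)|x^k|-\gamma\,(q+f(z^k)),$$
where $s=1$ for even $k$ and $s=2$ for odd $k$.

Thus $k$ counts half-steps. After rescaling $x$ we may assume $\gamma=2$, so that $z^k=x^k_+$. With $K_k=\Omega+M_s$ and $\delta^k=x^{k+1}-x^k$, the iteration becomes
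$$K_k\delta^k=-2F(x^k),\qquad F(x):=Ax_++q+f(x_+)-\Omega x_-. \tag{2.1}$$
The map $x\mapsto x_+$ is a bijection from the zeros of $F$ to the solutions of (1.1).

Split $B=L+U$ into its strictly lower and upper triangular parts. The choice
$$M_1=(D-\beta L)/\omega,\qquad M_2=(D-\beta U)/\omega,\qquad\omega>0,$$
gives the two-step modulus-based accelerated overrelaxation method (TMAOR). It is called TMSOR if $\beta=\omega$, and TMGS if $\beta=\omega=1$.

The letter $c$ denotes positive constants that are independent of $q$, $x^0$, the iteration index, and the choice of $f$ in (1.2). We say that the method *converges linearly* if it is well defined and there is a constant $r<1$ such that, for all these data,
$$\|z^k-z^*\|\le\|x^k-x^*\|\le c\,r^k\|x^0-x^*\|,$$
where $F(x^*)=0$ and $z^*=x^*_+$.

**Lemma 2.1.** *The map $F$ has a unique zero $x^*$. If $K_0$ and $K_1$ are nonsingular, then $c^{-1}\|x^k-x^*\|\le\|\delta^k\|\le c\|x^k-x^*\|$. If in addition, for $a=1$ or $a=2$,*
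$$\sum_{k\ge l}\|\delta^k\|^a\le c\,\|\delta^l\|^a\qquad(l\ge0), \tag{2.2}$$
*then the method converges linearly.*

*Proof.* For any $x,x'$ there are diagonal matrices $0\le S\le I$ and $0\le J\le\bar J$ with
$$F(x')-F(x)=[(A+J)S+\Omega(I-S)](x'-x). \tag{2.3}$$
Choose $w>0$ with $w^T\langle A\rangle>0$. Then
$$w^T|F(x')-F(x)|\ge w^T[\langle A\rangle S+\Omega(I-S)]\,|x'-x|\ge c^{-1}\|x'-x\|.$$
So $F$ is bi-Lipschitz. Its image is closed, and it is open by invariance of domain. Hence $F$ is bijective, and (2.1) gives the two-sided bound. Finally, the tails $T_l$ on the left of (2.2) satisfy $T_{l+1}=T_l-\|\delta^l\|^a\le(1-1/c)T_l$. ∎

## 3. Convergence theorems for $H_+$-matrices

### 3.1. General $H_+$-matrices

We bound the total variation of the iterates. The next lemma shows that two triangle inequalities in this bound cannot be tight at the same time. For $0<\vartheta\le d$ put
$$\eta(d,\vartheta)=\frac{(d-\vartheta)^2}{2d(d+\vartheta)}.$$

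**Lemma 3.1.** *Let $\kappa_k\ge d+\vartheta$ and $\tau_k\in[0,1]$ be sequences of period two, and let $\bar\tau=\max(\tau_0,\tau_1)$. Put $\eta=\eta(d,\vartheta)$ if $\kappa_0=\kappa_1$, and $\eta=0$ otherwise. Suppose each $(\lambda_k,y_k)$ is a convex combination of points*
$$\pm(\ell,1),\qquad 2\vartheta/\kappa_k-1\le\ell\le1-2d/\kappa_k. \tag{3.1}$$
*For a real sequence $\delta_k$ define*
$$\alpha_k=\kappa_{k+1}\delta_{k+1}-\kappa_k\lambda_k\delta_k,\qquad o_k=\tau_{k+1}\delta_{k+1}+(1+y_k-\tau_k)\delta_k.$$
*Then, for every $m$,*
$$2\vartheta\sum_{k=0}^m|\delta_k|\le\sum_{k=0}^m|\alpha_k|+\kappa_0|\delta_0|,\qquad
\vartheta\sum_{k=0}^m|o_k|\le(1-\eta\bar\tau)\sum_{k=0}^m|\alpha_k|+2\kappa_0|\delta_0|. \tag{3.2}$$

*Proof.* Redefine $\delta_k$ for $k\ge m+2$ so that $\alpha_k=0$ for $k>m$. This does not affect (3.2). Since $|\lambda_k|\le1-2\vartheta/\kappa_k$, the sum $V=\sum_{k\ge0}|\delta_k|$ is now finite. The numbers
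$$g_k=|\alpha_k|-\kappa_{k+1}|\delta_{k+1}|+(\kappa_k-2\vartheta)|\delta_k|,\qquad r_k=|\delta_{k+1}|+|\delta_k|-|\delta_{k+1}+y_k\delta_k|$$
are nonnegative, and
$$2\vartheta V+\sum g_k=\sum|\alpha_k|+\kappa_0|\delta_0|. \tag{3.3}$$
This gives the first inequality.

From $o_k=\tau_{k+1}(\delta_{k+1}+y_k\delta_k)+[(1-\tau_{k+1})y_k+1-\tau_k]\delta_k$ we obtain
$$|o_k|\le\tau_{k+1}|\delta_{k+1}|+(2-\tau_k)|\delta_k|-\tau_{k+1}r_k.$$
Therefore
$$\sum|o_k|\le2V-\sum\tau_{k+1}r_k. \tag{3.4}$$
This settles the case $\eta=0$.

Now let $\kappa_k\equiv\kappa$ and put $\mu=(d+\vartheta)/2\le\min(d,\kappa/2)$. Consider the convex function $(\kappa-\mu)|\lambda|+\mu|\lambda+y|$ of $(\lambda,y)$. At a point (3.1) it equals $\kappa\ell+\mu$ if $\ell\ge0$, and $(\kappa-2\mu)|\ell|+\mu$ if $\ell<0$. Both values are at most $\kappa-\mu$. Substituting $\delta_{k+1}=\lambda_k\delta_k+\alpha_k/\kappa$, we get
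$$\begin{aligned}g_k+\mu r_k&=|\alpha_k|-(\kappa-\mu)|\delta_{k+1}|-\mu|\delta_{k+1}+y_k\delta_k|+(\kappa-2\vartheta+\mu)|\delta_k|\\&\ge(d-\vartheta)|\delta_k|.\end{aligned}$$
Moreover, for $k\ge1$,
$$g_{k-1}\ge\frac{d+\vartheta}{\kappa}\,g_{k-1}\ge(d-\vartheta)|\delta_{k-1}|-(d+\vartheta)|\delta_k|.$$
Together these yield $(d-\vartheta)^2(|\delta_{k-1}|+|\delta_k|)\le2d(g_{k-1}+g_k+\mu r_k)$. Multiply by $\vartheta/(2d\mu)$ and use $\vartheta/\mu\le1-\eta$ to get
$$2\eta\vartheta(|\delta_{k-1}|+|\delta_k|)\le(1-\eta)(g_{k-1}+g_k)+\vartheta r_k.$$
Now multiply by $\bar\tau$ and sum over the $k\ge1$ of one parity for which $\tau_{k+1}=\bar\tau$. The result is
$$2\eta\bar\tau\vartheta(V-|\delta_0|)\le(1-\eta\bar\tau)\sum g_k+\vartheta\sum\tau_{k+1}r_k.$$
By (3.4), $\vartheta\sum|o_k|\le(1-\eta\bar\tau)(2\vartheta V+\sum g_k)+2\vartheta|\delta_0|$. Equation (3.3) and $2\vartheta\le\kappa_0$ finish the proof. ∎

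**Theorem 3.1.** *Let $A=M_1-N_1=M_2-N_2$ be $H$-compatible splittings of an $H_+$-matrix, and put $C_s=\operatorname{diag}(M_s)-M_s$. Let $\Theta=\operatorname{diag}(\vartheta_i)$ with $0<\vartheta_i\le\min(d_i,\Omega_i-\bar j_i)$. Let $E=\operatorname{diag}(\eta_i)$, where $\eta_i=\eta(d_i,\vartheta_i)$ if $(M_1)_{ii}=(M_2)_{ii}$, and $\eta_i=0$ otherwise. If*
$$\Theta-|B|+\max(|C_1|,|C_2|)\,E \tag{3.5}$$
*is an $M$-matrix, then Algorithm 2.1 converges linearly.*

*Proof.* By $H$-compatibility, $K_k$ has diagonal entries $\kappa_i^k\ge\Omega_i+d_i$ and off-diagonal entries $-\tau_{ij}^kb_{ij}$ with $\tau^k_{ij}\in[0,1]$. So $K_k$ is an $H_+$-matrix and is nonsingular. By (2.1) and (2.3),
$$K_{k+1}\delta^{k+1}=K_k\delta^k-2[(A+J^k)S^k+\Omega(I-S^k)]\delta^k. \tag{3.6}$$
Define
$$(\lambda_i^k,y_i^k)=S^k_{ii}\Big(1-\frac{2(d_i+J^k_{ii})}{\kappa_i^k},\,1\Big)-(1-S^k_{ii})\Big(\frac{2\Omega_i}{\kappa_i^k}-1,\,1\Big).$$
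This is a convex combination of points (3.1) with $d=d_i$ and $\vartheta=\vartheta_i$. Row $i$ of (3.6) reads
$$\alpha_i^k:=\kappa_i^{k+1}\delta_i^{k+1}-\kappa_i^k\lambda_i^k\delta_i^k=\sum_jb_{ij}\big[\tau_{ij}^{k+1}\delta_j^{k+1}+(1+y_j^k-\tau_{ij}^k)\delta_j^k\big].$$
Put $\xi_i=\vartheta_i^{-1}\sum_{k\le m}|\alpha_i^k|$. Applying the second inequality of (3.2) to each bracket gives
$$\big(\Theta-|B|+\max(|C_1|,|C_2|)E\big)\xi\le c\|\delta^0\|\mathbf 1.$$
Hence $\|\xi\|\le c\|\delta^0\|$, uniformly in $m$. The first inequality of (3.2) now gives (2.2) with $a=1$ and $l=0$. The hypotheses are symmetric in the two splittings, so the argument can be started at any $l$. ∎

**Remark 3.1.** If (1.3) holds, then (3.5) is an $M$-matrix for $\Theta=\min(D,\Omega-\bar J)$. The case $\Theta=D$ gives [5, Theorem 3.1]. For TMGS we have $\max(|C_1|,|C_2|)=|B|$. Thus, for any $H_+$-matrix, TMGS converges linearly if
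$$\Omega\ge\theta D+\bar J,\qquad0<\theta\le1,\qquad\rho<\frac{2\theta(1+\theta)}{1+4\theta-\theta^2}.$$
This admits values $\theta<\rho$ whenever $\rho>0$. As $\rho\to0$, the resulting threshold for $\theta$ is $\rho/2+O(\rho^2)$.

### 3.2. Symmetric and symmetrizable $H_+$-matrices

Assume now that $A=A^T$ and $M_2=M_1^T$. Then $A$ is positive definite, and
$$\psi(z)=\tfrac12z^TAz+q^Tz+\sum_i\int_0^{z_i}f_i(a)\,da$$
is convex on $z\ge0$. We drop the index $k$ and let a prime advance it by one. Put
$$v=x_-,\qquad p=z'-z,\qquad t=v-v',\qquad X=\delta'=p'+t'.$$
Then $\delta=p+t$. By (1.2), $f(z')-f(z)=\bar Jh$, where $h_i=\lambda_ip_i$ and $\lambda_i\in[0,1]$.

Write $K_k=K=\Omega+M$, so that $K_{k+1}=K^T$. Multiply $K^TX=-2F(x')$ by $(X+p)^T$, multiply $K\delta=-2F(x)$ by $X^T$, and subtract. This gives
$$X^TK(X-t)+2X^T(Ap+\bar Jh+\Omega t)+2p^TF(x')=0. \tag{3.7}$$
For $a$ between $z_i$ and $z_i'$ we have $|f_i(z_i')-f_i(a)|\ge\bar j_i(|h_i|-|a-z_i|)_+$. Since $f_i$ is nondecreasing, it follows that $\int_{z_i}^{z_i'}(f_i(z_i')-f_i(a))\,da\ge\frac12\bar j_ih_i^2$. Also $-p^T\Omega v'=z^T\Omega v'$. Therefore
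$$2p^TF(x')\ge2\psi(z')-2\psi(z)+p^TAp+h^T\bar Jh+2z^T\Omega v'.$$
Inserting this into (3.7), we obtain the energy inequality
$$2\psi(z')-2\psi(z)+\mathcal Q[\Omega,M,A,\bar J]\le0, \tag{3.8}$$
where
$$\mathcal Q=X^T\Omega(X+t)+2z^T\Omega v'+X^TM(X-t)+(2X+p)^TAp+(2X+h)^T\bar Jh.$$

The form $\mathcal Q$ is linear in the quadruple $[\Omega,M,A,\bar J]$, so we can split it into pieces of order one and two. For a quantity $\mathcal X$ depending on $k$, write $\mathcal X\succeq0$ if there is a sequence $V$ with
$$\mathcal X\ge V'-V\quad\text{and}\quad 0\le V\le c\|\delta\|^2\qquad\text{for all }k.$$
This property is preserved by nonnegative combinations with fixed coefficients.

For one coordinate, whose index we suppress, put $[ab]=z^{k+a}v^{k+b}\ge0$. Since $[aa]=0$,
$$\begin{aligned}pt&=[01]+[10],&p't'&=[12]+[21],\\ pt'&=[02]-[01]-[12],\qquad&p't&=[20]-[10]-[21].\end{aligned} \tag{3.9}$$
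In particular $pt\ge0$, so $|p|,|t|\le|\delta|$ and $[10]\le\delta^2$.

**Lemma 3.2.** *For one coordinate let*
$$\mathsf a=X(X+t)+2[01],\qquad\mathsf b=X(X-t),\qquad\mathsf c(\lambda)=(2X+\lambda p)\lambda p,$$
*where $\lambda\in[0,1]$ may depend on $k$. Then $\mathsf a+\mathsf c(\lambda)\succeq0$, $\mathsf b+\mathsf c(\lambda)\succeq0$ and $\mathsf a+\mathsf b\ge2X^2$.*

*Proof.* The last claim is immediate. With $Y=p'+\lambda p$,
$$\mathsf a+\mathsf c(\lambda)=Y^2+t'(t'+t)+\{2p't'+2\lambda pt'+p't+2[01]\}.$$
By (3.9), the term in braces is at least $[21]-[10]$. Also $t'(t'+t)\ge\frac12(t'^2-t^2)$. So $V=\frac12t^2+[10]$ works. Similarly,
$$\mathsf b+\mathsf c(\lambda)=Y^2+Y(t'-t)+\tfrac12(t'-t)^2+\tfrac12(t'^2-t^2)+\{p't'+\lambda p(t+t')\}.$$
The first three terms have a nonnegative sum. The term in braces equals $(1-\lambda)[12]+[21]+\lambda[10]+\lambda[02]\ge0$. So $V=\frac12t^2$ works. ∎

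The factor $\frac12$ in our threshold comes from the next lemma.

**Lemma 3.3.** *On any two coordinates, let $\varepsilon=\pm1$, $0\le\nu\le\frac15$, and*
$$\hat A=\begin{pmatrix}1&-\varepsilon\\-\varepsilon&1\end{pmatrix},\qquad \hat M_0=\begin{pmatrix}1-\nu&0\\-\varepsilon&1-\nu\end{pmatrix},\qquad\hat M_{k+1}=\hat M_k^T.$$
*Then $\mathcal Q[I,I,\hat A,0]\ge0$ and $\mathcal Q[(\frac12+\nu)I,\hat M_k,\hat A,0]\succeq0$.*

*Proof.* Multiplying $p_2$ and $t_2$ by $\varepsilon$ at every step preserves (3.9), so we may take $\varepsilon=1$. Put
$$\sigma=p_1+p_2,\qquad s=t_1+t_2,\qquad e=t_1-t_2,\qquad y=(X_1+p_1)-(X_2+p_2).$$
The first form equals $(X_1+X_2)^2+y^2+2[01]_1+2[01]_2\ge0$.

Call the second form $\mathcal G$. We use
$$V=\tfrac14\sigma^2+\tfrac12\sigma s+\tfrac3{20}s^2+\tfrac5{16}e^2.$$
If $t_1t_2>0$, then $\sigma s\ge0$ because $p_it_i\ge0$, and so $V\ge0$. Otherwise $s^2\le e^2$, and $V=\frac14(\sigma+s)^2-\frac1{10}s^2+\frac5{16}e^2\ge0$.

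Since $V$ is unchanged when the two coordinates are exchanged, it suffices to prove $\mathcal G\ge V'-V$ at a step with $\hat M_k=\hat M_0$. At such a step,
$$\mathcal G=\tfrac12(X_1+X_2)^2+y^2+X_2t_1+\sum_{i=1}^2\big((2\nu-\tfrac12)X_it_i+(1+2\nu)[01]_i\big).$$
Substituting $X=p'+t'$ gives the identity
$$\mathcal G=\mathcal H+\nu(ss'+ee')+p_1t_1+R_1+R_2, \tag{3.10}$$
where
$$\begin{aligned}R_i&=\tfrac12p_it_i+(p_i+p_i')t_i'+2\nu p_i't_i+(1+2\nu)[01]_i,\\
\mathcal H&=\tfrac12\sigma'(\sigma'+s')-\tfrac12\sigma(s+s')+\tfrac14e(\sigma'+s'-\sigma)+\tfrac12(s'^2+e'^2)+y^2-\tfrac12y\big(e'+e+\tfrac s2\big).\end{aligned}$$
By (3.9), $p_1t_1\ge0$ and
$$R_i=(\tfrac12+2\nu)[01]_i+(\tfrac12-2\nu)[10]_i+(1-2\nu)[21]_i+[02]_i+2\nu[20]_i\ge0.$$
Let $V_0=\frac14\sigma^2+\frac12\sigma s$. Completing squares gives
$$\begin{aligned}\mathcal H-V_0'+V_0={}&\tfrac14\big(\sigma'+\tfrac e2\big)^2+\tfrac14\big(s'-\sigma+\tfrac e2\big)^2+\big(y-\tfrac14(e'+e+\tfrac s2)\big)^2\\&+\tfrac14s'^2+\tfrac12e'^2-\tfrac18e^2-\tfrac1{16}\big(e'+e+\tfrac s2\big)^2.\end{aligned}$$
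Drop the three squares in the first line and use $(e'+e+\frac s2)^2\le\frac32(e'+e)^2+\frac34s^2$. Then (3.10) yields
$$\begin{aligned}\mathcal G-V_0'+V_0&\ge\big(\tfrac14s'^2+\nu ss'-\tfrac3{64}s^2\big)+\big(\tfrac{13}{32}e'^2+(\nu-\tfrac3{16})ee'-\tfrac7{32}e^2\big)\\&\ge\tfrac3{20}(s'^2-s^2)+\tfrac5{16}(e'^2-e^2).\end{aligned}$$
The last step uses $|\nu ss'|\le\frac1{10}(s^2+s'^2)$, $\frac3{64}\le\frac1{20}$ and $|(\nu-\frac3{16})ee'|\le\frac3{32}(e^2+e'^2)$. Hence $\mathcal G\ge V'-V$. ∎

**Theorem 3.2.** *Let $A$ be a symmetric $H_+$-matrix. Let $M_1=D_M-C$, where $D_M=\operatorname{diag}(M_1)$, and let $M_2=M_1^T$. Assume that $c_{ij}b_{ij}\ge0$ for all $i,j$ and that $G:=|C|+|C|^T\le|B|$. Suppose that, for some vector $u>0$ and some $\nu\in[0,\frac15]$,*
$$\begin{gathered}Du\ge|B|u,\qquad D_Mu>(|B|-\nu G)u,\qquad\Omega u>\big(|B|-(\tfrac12-\nu)G\big)u,\\(\Omega-\bar J+D_M-D)u>\big(|B|-\tfrac12G\big)u.\end{gathered} \tag{3.11}$$
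*Then Algorithm 2.1 converges linearly.*

*Proof.* Let $P=\operatorname{diag}(u)$. Substitute $x=P\tilde x$ in (2.1) and multiply by $P$. This replaces $A,M_s,\Omega,\bar J$ by $PAP$, $PM_sP$, $P\Omega P$, $P\bar JP$, so we may assume $u=\mathbf 1$. Adding the second and third conditions gives $(\Omega+D_M)\mathbf 1>|C|\mathbf 1$. Thus $K_0$ and $K_1=K_0^T$ are nonsingular.

We subtract from $[\Omega,M,A,\bar J]$ the quadruples of Lemma 3.3, placed on coordinates $i,j$ with $\varepsilon=\operatorname{sign}b_{ij}$:

- for each unordered pair with $b_{ij}\ne0$, the first quadruple, with weight $|b_{ij}|-G_{ij}$;
- for each ordered pair with $c_{ij}\ne0$, the second quadruple, with weight $|c_{ij}|$ and with the entry $-\varepsilon$ in position $(i,j)$ for even $k$.

Four diagonal matrices remain, and they do not depend on $k$. Denote their entries by $\tilde\Omega_i,\tilde m_i,\tilde d_i,\bar j_i$. As vectors,
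$$\tilde\Omega=\big(\Omega-|B|+(\tfrac12-\nu)G\big)\mathbf 1,\qquad\tilde m=(D_M-|B|+\nu G)\mathbf 1,\qquad\tilde d=(D-|B|)\mathbf 1.$$
By (3.11), $\tilde d_i\ge0$, and there is $\epsilon>0$ such that $\tilde\Omega_i,\tilde m_i\ge\epsilon$ and $\tilde\Omega_i+\tilde m_i-2\epsilon\ge\tilde d_i+\bar j_i$ for all $i$.

The remaining contribution of coordinate $i$ to $\mathcal Q$ is
$$\tilde\Omega_i\mathsf a+\tilde m_i\mathsf b+\tilde d_i\mathsf c(1)+\bar j_i\mathsf c(\lambda_i).$$
After removing $\epsilon(\mathsf a+\mathsf b)$, the total weight of $\mathsf a$ and $\mathsf b$ is still at least that of the $\mathsf c$ terms. Since $\mathsf c(0)=0$, what is left is a fixed nonnegative combination of $\mathsf a+\mathsf c(\lambda)$ and $\mathsf b+\mathsf c(\lambda)$ with $\lambda\in\{0,1,\lambda_i\}$.

Lemmas 3.2 and 3.3 therefore give $\mathcal Q-2\epsilon\|X\|_2^2\succeq0$. By (3.8), there are $0\le V_k\le c\|\delta^k\|^2$ with
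$$2\psi(z^{k+1})+V_{k+1}+2\epsilon\|\delta^{k+1}\|_2^2\le2\psi(z^k)+V_k. \tag{3.12}$$
Let $v^*=x^*_-$. Then $\nabla\psi(z^*)=\Omega v^*$, $z_i^*v_i^*=0$ and $0\le z_iv_i^*\le(x_i-x_i^*)^2$. With Lemma 2.1, this gives
$$0\le\psi(z)-\psi(z^*)\le z^T\Omega v^*+c\|z-z^*\|^2\le c\|\delta\|^2.$$
Summing (3.12) over $k\ge l$ now yields (2.2) with $a=2$. ∎

We turn to the relaxation methods.

**Theorem 3.3.** *Let $A$ be a symmetrizable $H_+$-matrix.*

*(a) TMGS converges linearly if $\min(D,\,2(\Omega-\bar J))-|B|$ is an $M$-matrix. This holds in particular if $\Omega\ge\frac12D+\bar J$.*

*(b) Let $0\le\beta\le\omega$ and $(\omega-\beta/5)\rho<1$. TMAOR converges linearly if $\Omega\ge\theta D+\bar J$ with*
$$\theta>\theta_*:=\Big(1-\frac\beta{2\omega}\Big)\rho+\Big(1-\frac1\omega\Big)_+.$$

*Proof.* Multiplying (2.1) by a positive diagonal matrix changes neither the iterates nor the hypotheses. So we may assume $A=A^T$. For (a), apply Theorem 3.2 with $D_M=D$, $G=|B|$ and $\nu=0$.

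For (b), put $\tau=\beta/\omega$, so that $D_M=D/\omega$ and $G=\tau|B|$. Let $\nu$ be the largest number in $[0,\frac15]$ with $\nu\tau\rho\le(1-1/\omega)_+$. We claim that
$$1>\rho,\qquad\frac1\omega>(1-\nu\tau)\rho,\qquad\theta>\Big(1-\frac\tau2+\nu\tau\Big)\rho,\qquad\theta+\frac1\omega-1>\Big(1-\frac\tau2\Big)\rho.$$
If $\nu=\frac15$, the second inequality is a hypothesis. If $\nu<\frac15$, it follows from $\nu\tau\rho\ge1-1/\omega>\rho-1/\omega$. The last two follow from $\theta>\theta_*$.

All four inequalities persist when $\rho$ is replaced by a slightly larger $\rho_1$. The vector $u=(\rho_1I-D^{-1}|B|)^{-1}\mathbf 1$ is positive and satisfies $|B|u<\rho_1Du$. Hence (3.11) holds. ∎

**Remark 3.2.** In (b) we always have $\theta_*<1$. So for symmetrizable $A$ and $\Omega\ge D+\bar J$, the bound $\omega<1/\rho$ of [5, Theorem 3.2] becomes $\omega-\beta/5<1/\rho$. In particular, TMSOR then converges for all $0<\omega\le\frac54$, however close $\rho$ is to $1$.

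## 4. Examples

The first example shows that $\theta_*$ is exact when $\omega\ge1$. At or below this value, the method can stall at a point that is not a solution.

**Example 4.1.** *Let $A$ be a symmetrizable $H_+$-matrix for which $-\rho$ is an eigenvalue of $D^{-1}B$. Let $\omega\ge1$ and $\beta$ be as in Theorem 3.3(b). Let $\Omega=\theta D+\bar J$ have positive diagonal, with $\theta\le\theta_*$. For $f(z)=\bar Jz$ there are $q$ and $x^0$ such that TMAOR gives $z^{2k}=z^0\ne z^*$ for all $k$.*

*Proof.* Again assume $A=A^T$. Put $K=\Omega+M_1$, $\tau=\beta/\omega$, and
$$\begin{aligned}W_0&=K+K^T-2\Omega=\tfrac2\omega D-\tau B,\\W_1&=K+K^T-2(A+\bar J)=2\big(\theta+\tfrac1\omega-1\big)D+(2-\tau)B.\end{aligned}$$
The matrix $W_0$ is positive definite, because $\beta\rho<\frac54$. The matrix $W_1$ is not, because $Bw=-\rho Dw$ implies $w^TW_1w=2(\theta-\theta_*)w^TDw\le0$. Hence $(sW_1+(1-s)W_0)\delta=0$ for some $s\in(0,1]$ and some $\delta\neq0$.

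Since $\delta_+^TK\delta-\delta_-^TK\delta=\delta^TK\delta>0$, we may choose the sign of $\delta$ so that $\delta_-^TK\delta\ne0$. Set
$$x^0=s\delta_--(1-s)\delta_+,\qquad x^1=x^0+\delta=s\delta_+-(1-s)\delta_-.$$
Then
$$2F(x^1)-2F(x^0)=2s(A+\bar J)\delta+2(1-s)\Omega\delta=(K+K^T)\delta.$$
Choose $q$ so that $2F(x^0)=-K\delta$. Then $2F(x^1)=K^T\delta$, and (2.1) maps $x^0$ to $x^1$ and back. Finally,
$$(z^0)^T(Az^0+q+f(z^0))=(z^0)^TF(x^0)=-\tfrac s2\,\delta_-^TK\delta\ne0,$$
so $z^0$ is not a solution. ∎

The eigenvalue hypothesis holds for every symmetrizable $M$-matrix with a bipartite graph, since $D^{-1}B\ge0$ then has a spectrum symmetric about $0$. Take, for instance, the five-point Laplacian on an $m\times m$ grid. TMGS with $\Omega=\theta D+\bar J$ converges for all admissible data if and only if
$$\theta>\tfrac12\cos\frac{\pi}{m+1}.$$

The second example shows that symmetrizability cannot be dropped from Theorem 3.3.

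**Example 4.2.** *For every $\theta<1$ sufficiently close to $1$, there are an $M$-matrix $A$ with $D=I$ and vectors $q,x^0$ such that, for TMGS with $f=0$ and $\Omega=\theta D$, the sequence $z^{2k}$ does not converge.*

*Proof.* Let
$$R=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad T=\big((1+\theta)R+(1-\theta)I\big)^{-1}\begin{pmatrix}1&1\\0&2\end{pmatrix}.$$
The matrix
$$Z=RT=\frac1{2(1+\theta^2)}\begin{pmatrix}1+\theta&3-\theta\\\theta-1&1+3\theta\end{pmatrix}$$
has eigenvalues $\zeta_\pm=(1+2\theta\pm\sqrt{4\theta-3})/(2+2\theta^2)$. By the Cayley–Hamilton theorem and $\operatorname{tr}R^{-1}=0$,
$$\operatorname{tr}(R^{-1}Z^n)=\frac{2-\theta}{\sqrt{4\theta-3}}\,(\zeta_+^n-\zeta_-^n).$$
Also $\det(R^{-1}Z^n)=(1+\theta^2)^{-n}$.

Write $\theta=1-\epsilon$, and take $n=2m+1=\epsilon^{-1/2}+O(1)$ with $m$ even. As $\epsilon\to0$ we have $\zeta_+=1+O(\epsilon^2)$ and $\zeta_-\to\frac12$. So the trace is $1+3\epsilon+o(\epsilon)$ and the determinant is $o(\epsilon)$. For small $\epsilon$ the characteristic polynomial is therefore negative at $1$, and $R^{-1}Z^n$ has a real eigenvalue $\Lambda>1$.

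Put $\mu=\Lambda^{-1/n}<1$, and define indices
$$i_{2l}=m+1-l\quad(0\le l\le m),\qquad i_{2l-1}=m+1+l\quad(1\le l\le m),\qquad i_n=i_0.$$
Let $B$ have the entry $\mu$ in the positions $(i_l,i_{l-1})$, $1\le l\le n$, and zeros elsewhere. These entries belong to $L$ for odd $l$ and to $U$ for even $l$. The matrix $A=I-B$ is an $M$-matrix.

Take $x^*>0$ and $q=-Ax^*$. While the iterates stay positive, the errors $\xi^k=x^k-x^*$ obey the linear recursion
$$\begin{aligned}(1+\theta)\xi^1+(1-\theta)\xi^0&=L(\xi^1+\xi^0)+2U\xi^0,\\(1+\theta)\xi^2+(1-\theta)\xi^1&=2L\xi^1+U(\xi^2+\xi^1).\end{aligned}$$
Impose $\xi^2=-\xi^0$ and put $w_l=(\xi^0_{i_l},\xi^1_{i_l})^T$. The equations become $w_l=\mu Tw_{l-1}$ for odd $l$ and $w_l=\mu R^{-1}TRw_{l-1}$ for even $l$, together with $w_n=w_0$.

Since $R^{-1}TRT=-Z^2$ and $m$ is even, the closing condition is $\mu^nR^{-1}Z^nw_0=w_0$. It has a nonzero real solution by the choice of $\mu$. For this solution $\xi^0\ne0$, because $\xi^0=0$ would force $\xi^1=0$. If $x^*>|\xi^0|+|\xi^1|$, then all iterates are positive and $z^{2k}=x^*+(-1)^k\xi^0$. ∎

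**Remark 4.1.** Bounds of the form $\Omega\ge\frac12\operatorname{diag}(M)$ occur in early work on the linear problem; see [1]. The examples show that such a bound needs more than $H$-compatibility. It fails for two Jacobi sweeps on symmetric matrices, by Example 4.1 with $\beta=0$, $\omega=1$, $\bar J=0$ and $\rho\ge\frac12$. It also fails for TMGS on general $M$-matrices, by Example 4.2.

## 5. Conclusions

Coupling the half-steps enlarges the convergence domain of the two-step modulus-based method for $H$-compatible splittings of $H_+$-matrices. For symmetrizable $H_+$-matrices it lowers the Gauss–Seidel threshold from $\rho$ to the sharp value $\rho/2$, and it widens the overrelaxation range. On the class of all $H_+$-matrices, the coefficient of $D$ in $\Omega\ge D+\bar J$ cannot be lowered uniformly. We do not claim that the bound of Remark 3.1 for fixed $\rho$, or the constant $\frac15$ in Theorem 3.3(b), is optimal.
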